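# Smart broadcasting: What if your followers skim?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadcaster who wants attention on social media has to decide when to post. Karimi et al. showed that her expected time in the top $k$ of a follower's feed is concave in her posting intensity, so the best intensity solves a convex program. Their measure treats every story in the top $k$ as seen, and a second post as worthless. Which other readers lead to a convex program? We answer this question for every model in which the attention a post earns decreases with the number of other stories, and of the broadcaster's own posts, above it. Visibility is concave exactly when an explicit polynomial is nonnegative. For every depth $k\ge2$, this condition fails as soon as followers overlook stories with positive probability. Whenever it fails, both average and minimax visibility maximization are NP-hard. However, visibility is always within a factor two of a concave function, and changing one step of projected gradient ascent gives a $(1/2-\varepsilon)$-approximation for both tasks. We prove that $1/2$ is optimal for the minimax task unless P = NP, and that the average task has a polynomial-time approximation scheme.

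## 1 Introduction

In a chronological feed, a post starts at the top and sinks as newer stories arrive. A broadcaster with a limited number of posts therefore has to time them against her followers' habits and the competing traffic in their feeds. This is the *when-to-post* problem [14].

Karimi et al. [10] made the problem tractable. They modeled posts as Poisson processes, measured visibility as the time during which at least one of the broadcaster's posts is among a follower's $k$ newest stories, and proved that its expectation is concave in the posting intensity. Real followers, however, skim. They overlook stories, they attend less to lower positions, and a second post may catch their eye when the first did not. Is concavity a property of chronological feeds, or of this particular measure?

In this paper, we let a post earn $r(i,j)$ when $i$ stories by others and $j$ posts by the same broadcaster lie above it. The function $r$ is arbitrary, except that it is nonincreasing in each argument. We show that visibility is then the value of a *greedy solution to a transportation problem*. It is concave exactly when a Poisson smoothing of $r$ satisfies the Monge condition, and it is always within a factor two of a concave function.

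The same condition determines the complexity of the two tasks posed in [10]. The table summarizes our results; its negative entries assume P ≠ NP.

| Attention rule | Average visibility | Minimax visibility |
|---|---|---|
| Monge | FPTAS | FPTAS |
| Each non-Monge rule | PTAS, no FPTAS | ratio $1/2-\varepsilon$, no PTAS |
| Worst case over rules | PTAS | ratio $1/2-\varepsilon$, but not $1/2+\varepsilon$ |

For example, followers who read $k\ge2$ stories and notice each with probability $q$ belong to the first row if $q=1$, and to the second if $q<1$. Without concavity, ordinary gradient ascent can stall at an arbitrarily small fraction of the optimum. The ratio $1/2$ is obtained by deliberately ignoring the harm that a new post does to the broadcaster's older posts.

**Related work.** Our starting point is the concavity theorem of [10]. Gatmiry and Gomez-Rodriguez [6] count all of a broadcaster's posts in the top $k$ and derive the probability that she occupies a given position. They optimize over links rather than intensities, with a greedy guarantee that depends on regularity assumptions on the rates. Manzoor et al. [12] model position bias and aversion to repetition, observe that their integer program is not concave, and find local optima. Zarezade et al. [16] and Upadhyay et al. [15] design strategies that react to the feeds. To our knowledge, no earlier work characterizes the concave measures or determines the approximability of the others. Two of our examples are the position and cascade models of web search [2].

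We borrow several ideas. Hoffman [9] showed that greedy transportation is optimal under the Monge condition, and the factor two for greedy matching is classical [1]. Turning an inequality such as (5) below into a guarantee for gradient ascent is due to Hassani et al. [8]; Pedramfar and Aggarwal [13] give a general framework for surrogate gradients. Our approximation scheme adapts the dissection that Grandoni and Rothvoß [7] devised for the highway problem.

## 2 Background on Poisson Processes

An *intensity* is a nonnegative integrable function $\lambda$ on $[0,T]$. Its *mass* on an interval is $\lambda[\tau,t]=\int_\tau^t\lambda$. A Poisson process $\Pi$ with intensity $\lambda$ has independent Poisson counts on disjoint intervals, with these masses as means. The Mecke formula [11, Chapter 4] states that, for measurable $F\ge0$,
$$\mathbb E\sum_{\tau\in\Pi}F(\tau,\Pi\setminus\{\tau\})=\int_0^T\lambda(\tau)\,\mathbb EF(\tau,\Pi)\,d\tau .$$
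We write $P_x$ for a Poisson variable with mean $x$. It satisfies $\mathbb E|P_x-x|\le\sqrt x$ and, for bounded $F$,
$$\frac{d}{dx}\,\mathbb EF(P_x)=\mathbb E[F(P_x+1)-F(P_x)].\tag{1}$$

## 3 From Intensities to Attention

**Representation of the feed.** As in [10], the broadcaster posts according to a Poisson process with intensity $\lambda$. A follower receives other stories according to an independent Poisson process with intensity $\mu$. Her feed shows the newest $I$ stories and contains none of the broadcaster's posts at time $0$. An integrable significance function $s\ge0$ describes when she is online.

**Definition 1.** An *attention rule* is a function $r:\{0,1,\dots\}^2\to[0,1]$, nonincreasing in each argument, with $r(0,0)>0$ and $r(i,j)=0$ for $i+j\ge I$. A post *earns* $r(i,j)$ while $i$ stories by others and $j$ of the broadcaster's own posts are above it. If $f(t)$ is the expected total earned by her posts at time $t$, her *visibility* is
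$$\mathcal V(\lambda)=\int_0^Ts(t)f(t)\,dt .$$

We keep four examples in mind.

1. The *top-$k$ rule* $r(i,j)=\mathbb I[i<k,\ j=0]$ is the measure of [10].
2. The *counting rule* $r(i,j)=\mathbb I[i+j<k]$ counts her posts in the top $k$, as in [6].
3. A *position rule* $r(i,j)=w_{i+j}$ has nonincreasing weights $w_0,w_1,\dots$.
4. The *skimming rule* is $r(i,j)=q(1-q)^j\,\mathbb P(K>i+j)$. The follower reads to a random depth $K\in\{1,\dots,I\}$ and notices each story independently with probability $q\in(0,1]$. Here $f(t)$ is the probability that she notices the broadcaster.

**Computation of visibility.** With $P_x$ and $P_y$ independent, define
$$a(x,y)=\mathbb E\,r(P_x,P_y),\qquad G(x,y)=\int_0^ya(x,u)\,du .$$
Subscripts on $a$ and $G$ denote partial derivatives. By (1), $a$ is nonincreasing in each argument. The following lemma is proven in Appendix A.

**Lemma 2.** *For every attention rule,*
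$$f(t)=\int_0^t\lambda(\tau)\,a(\mu[\tau,t],\lambda[\tau,t])\,d\tau, \tag{2}$$
*and equivalently*
$$f(t)=G(\mu[0,t],\lambda[0,t])-\int_0^t\mu(\tau)\,G_x(\mu[\tau,t],\lambda[\tau,t])\,d\tau .\tag{3}$$

For the top-$k$ rule, (2) is Lemma 1 of [10]. We use three consequences repeatedly. The first follows from (3), since $G$ and $-G_x$ are nonnegative and nondecreasing in $y$. The others then follow from (2).

- **(M)** $f(t)$ is a nondecreasing function of the masses $\lambda[\tau,t]$ for which $\tau=0$ or $\mu(\tau)>0$.
- **(L)** If $\lambda\le\nu$, then $0\le f_\nu(t)-f_\lambda(t)\le\int_0^T(\nu-\lambda)$.
- **(S)** If $0\le\theta\le1$, then $f_{\theta\lambda}(t)\ge\theta f_\lambda(t)$.

## 4 On the Limits of Concavity

Formula (2) matches the broadcaster's mass, which lies at various depths $x$, to repetition levels $y\ge0$, at a profit of $a(x,y)$. It does so greedily: the shallowest mass receives the lowest level. This suggests the following definition.

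**Definition 3.** A rule is *Monge* if the polynomial
$$e^{x+y}a_{xy}(x,y)=\sum_{i,j}\big[r(i,j)-r(i+1,j)-r(i,j+1)+r(i+1,j+1)\big]\frac{x^iy^j}{i!\,j!}\tag{4}$$
is nonnegative for all $x,y\ge0$.

**Exact concavity.** The next two results are proven in Appendix B.

**Theorem 4.** *Visibility is concave in $\lambda$ for all $T$, $\mu$ and $s$ if and only if the rule is Monge. For any other rule, concavity already fails with piecewise constant intensities and $s\equiv1$.*

**Corollary 5.**

*(a) A position rule is Monge if and only if $z\mapsto\mathbb E\,w_{P_z}$ is convex. The counting rule is not Monge for any $k\ge2$.*

*(b) With $\pi_l=\mathbb P(K=l)$, the skimming rule is Monge if and only if*
$$\sum_{l\ge0}\big(\pi_{l+1}-(1-q)\pi_{l+2}\big)\frac{z^l}{l!}\ge0\qquad\text{for all }z\ge0 .$$
*For a fixed depth $K=k$, this holds exactly when $k=1$ or $q=1$.*

For the top-$k$ rule, (4) equals $x^{k-1}/(k-1)!$, which recovers the theorem of [10]. Convex position weights are Monge, but convexity is not necessary. For the weights $(1,\omega,\omega,0,\dots)$, the polynomial is $1-\omega-\omega z+\omega z^2/2$ with $z=x+y$, so visibility is concave exactly when $\omega\le2/3$.

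**Concavity up to a factor two.** An extra post at time $\tau$ would itself collect the expected attention
$$\gamma_\lambda(\tau)=\int_\tau^Ts(t)\,a(\mu[\tau,t],\lambda[\tau,t])\,dt .$$
The gradient of $\mathcal V$ is $\gamma_\lambda$ minus the loss inflicted on older posts. Write $\langle\gamma,\nu\rangle=\int_0^T\gamma\nu$, so that $\mathcal V(\lambda)=\langle\gamma_\lambda,\lambda\rangle$ by (2). The following theorem is proven in Appendix C.

**Theorem 6.** *For every attention rule and all intensities $\lambda,\nu$,*
$$\mathcal V(\nu)\le\mathcal V(\lambda)+\langle\gamma_\lambda,\nu\rangle=2\mathcal V(\lambda)+\langle\gamma_\lambda,\nu-\lambda\rangle.\tag{5}$$
*Consequently, there is a concave functional $\overline{\mathcal V}$ with $\mathcal V\le\overline{\mathcal V}\le2\mathcal V$. No constant smaller than $2$ works for all rules.*

## 5 Complexity of Visibility Shaping

We use the formulation of [10]. Time consists of $M$ unit pieces. Each follower $v$ has functions $\mu_v$ and $s_v\not\equiv0$ that are constant on each piece. The broadcaster chooses an intensity $c_m$ for each piece $m$, subject to $c\ge0$ and $\sum_mc_m\le C$, where $C>0$.

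**Average and minimax visibility.** In *average visibility maximization* (AVM), her utility $U(c)$ is the sum of all the visibilities $\mathcal V_v(c)$. In *minimax visibility maximization* (MVM), it is the sum of the $p$ smallest. We write OPT for the largest utility. Our hardness results for MVM use $p=1$.

All data, including the rule, are rational, with numerators and denominators written in unary. A PTAS finds a strategy of utility at least $(1-\varepsilon)\mathrm{OPT}$ in polynomial time for each fixed $\varepsilon>0$. An FPTAS does so in time that is also polynomial in $1/\varepsilon$.

Every failure of the Monge condition, however slight, makes both tasks hard (proven in Appendix D).

**Theorem 7.** *Fix any rule that is not Monge.*

*(a) AVM is strongly NP-hard, and has no FPTAS unless P = NP.*

*(b) There is an $\varepsilon>0$, depending on the rule, such that MVM is NP-hard to approximate within $1-\varepsilon$.*

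The dependence on the rule is necessary. For skimming at depth $k$, visibility lies between $q$ times the top-$k$ visibility and the top-$k$ visibility itself, so the method of [10] achieves ratio $q$. In the worst case, however, the factor in Theorem 6 is also a computational barrier (proven in Appendix E).

**Theorem 8.** *For every $\varepsilon>0$ there is a $k$ such that MVM under the counting rule of depth $k$ is NP-hard to approximate within $1/2+\varepsilon$.*

## 6 Approximation Algorithms

In this section the rule is part of the input and may differ between followers. We first observe that the gradient method of [10] does not carry over unchanged (proven in Appendix F).

**Proposition 9.** *For every $\varepsilon>0$, some AVM instance with a counting rule and two followers has a strict local maximum of utility less than $\varepsilon\,\mathrm{OPT}$.*

The remedy is to follow $\gamma_\lambda$ instead of the gradient. Let $\Gamma=\sqrt M\sum_v\int s_v$.

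> **Algorithm 1.** Start from $c_m=C/M$ and repeat $N$ times:
> 1. Let $S$ be the $p$ least visible followers (all followers for AVM).
> 2. For the current intensity $\lambda$, compute $d_m=\sum_{v\in S}\int_{m-1}^m\gamma_{v,\lambda}(\tau)\,d\tau$.
> 3. Replace $c$ by the Euclidean projection of $c+\frac{C}{\Gamma\sqrt N}\,d$ onto the feasible set.
>
> Return the best iterate.

The last two results are proven in Appendices G and H.

**Theorem 10.** *For both tasks and all rules, Algorithm 1 attains utility at least $\mathrm{OPT}/2-C\Gamma/\sqrt N$. It gives a $(1/2-\varepsilon)$-approximation in time polynomial in the input size and $1/\varepsilon$. For Monge rules, using the true gradient in Step 2 gives an FPTAS.*

By Theorem 8, the constant $1/2$ cannot be improved for MVM unless P = NP. For AVM it can, at a much higher cost in running time.

**Theorem 11.** *AVM has a PTAS for all rules.*

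## 7 Conclusions

We have identified the reason that top-$k$ visibility is concave: it is a greedy transportation value whose profit function is Monge. Among attention rules, this condition is also necessary, and it separates the tractable shaping problems from the hard ones. A gradient method still secures half of the optimum for every rule, and no efficient algorithm guarantees more for the minimax task unless P = NP.

Several questions remain. We have not determined the best minimax ratio for an individual rule, such as skimming with given $k$ and $q$. Our rules do not cover attention that depends on the order of the stories above a post, or on those below it, as in [12]. Finally, our results are theoretical, and Algorithm 1 remains to be tested with attention rules fitted to real feeds.

## A Proof of Lemma 2

The numbers of other stories and own posts in $(\tau,t]$ are independent Poisson variables with means $\mu[\tau,t]$ and $\lambda[\tau,t]$. The Mecke formula therefore gives (2).

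The function $\tau\mapsto G(\mu[\tau,t],\lambda[\tau,t])$ is absolutely continuous and vanishes at $\tau=t$. Its derivative is $-\mu(\tau)G_x-\lambda(\tau)a$ almost everywhere. Integrating over $[0,t]$ gives (3). ∎

## B Proof of Theorem 4 and Corollary 5

If the rule is Monge, then $G_{yy}=a_y\le0$ and $-G_{xyy}=-a_{xy}\le0$. Every term of (3) is thus a concave function of a linear functional of $\lambda$, and $\mathcal V$ is concave.

Otherwise, $a_{xy}<0$ on an open rectangle. We can then choose rationals $0<x_1<x_2$ and $y_*>0$ such that
$$\varphi(y):=G(x_1,y)-G(x_2,y)\quad\text{satisfies}\quad\varphi''(y_*)=-\int_{x_1}^{x_2}a_{xy}(x,y_*)\,dx>0.\tag{6}$$
On the first four unit pieces, take $\lambda=(2y_*-y,\,0,\,y,\,0)$ and $\mu=(0,\,x_2-x_1,\,0,\,x_1)$, and let both vanish afterwards. By (2), $f(t)=\varphi(y)+G(x_2,2y_*)$ for $t\ge4$, while $0\le f(t)\le2y_*$ for $t<4$. With $s\equiv1$, the function $\mathcal V/T$ therefore converges to $\varphi(y)+G(x_2,2y_*)$ as $T\to\infty$. This limit is not concave in $y$, so $\mathcal V$ is not concave for large $T$. This proves the theorem.

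For a position rule, $a(x,y)=h(x+y)$ with $h(z)=\mathbb E\,w_{P_z}$, so $a_{xy}=h''$. For the counting rule with $k\ge2$,
$$e^zh''(z)=\frac{z^{k-1}}{(k-1)!}-\frac{z^{k-2}}{(k-2)!},$$
which is negative for $0<z<k-1$.

For skimming at depth $k$, put $z=x+(1-q)y$. The binomial theorem gives $a=qe^{-x-y}\sum_{l<k}z^l/l!$. Hence
$$a_{xy}=qe^{-x-y}\left(\frac{z^{k-1}}{(k-1)!}-(1-q)\frac{z^{k-2}}{(k-2)!}\right),$$
where the second term is absent if $k=1$. This is negative for $0<z<(1-q)(k-1)$, and never negative if $k=1$ or $q=1$. Averaging over $K$ gives the general criterion. ∎

## C Proof of Theorem 6

Fix $t$, and write $x(\tau)=\mu[\tau,t]$ and $y(\tau)=\lambda[\tau,t]$. For $0\le u\le y(0)$, let $\sigma(u)$ be the largest $\tau\le t$ with $y(\tau)=u$, and put $\rho(u)=a(x(\sigma(u)),u)$. Put $\rho(u)=0$ for $u>y(0)$. The map $\sigma$ carries Lebesgue measure to $\lambda(\tau)\,d\tau$, so (2) gives $\int_0^\infty\rho=f_\lambda(t)$.

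For all $\tau\le t$ and $u\ge0$,
$$a(x(\tau),u)\le a(x(\tau),y(\tau))+\rho(u).$$
Indeed, if $u\ge y(\tau)$, the first term suffices. If $u<y(\tau)$, then $\sigma(u)>\tau$, so $x(\sigma(u))\le x(\tau)$ and the second term suffices.

Set $u=\nu[\tau,t]$, multiply by $\nu(\tau)$ and integrate over $\tau$. This yields
$$f_\nu(t)\le\int_0^t\nu(\tau)\,a(x(\tau),y(\tau))\,d\tau+\int_0^{\nu[0,t]}\rho(u)\,du .$$
The last integral is at most $f_\lambda(t)$. Integrating against $s(t)$ proves (5).

The functional $\overline{\mathcal V}(\nu)=\inf_\lambda\{\mathcal V(\lambda)+\langle\gamma_\lambda,\nu\rangle\}$ is an infimum of affine functionals, hence concave. It is at least $\mathcal V(\nu)$ by (5), and the choice $\lambda=\nu$ shows that it is at most $2\mathcal V(\nu)$.

For sharpness we use the following estimate.

**Lemma 12.** *Consider the counting rule of depth $k$. Let $\mu[\sigma,t]=k-b$ and $\lambda[\sigma,t]=y$, where $\sigma<t$ and $b,y\in[0,k]$. Then*
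$$f(t)\le\max(y,b)+2\sqrt k .$$
*Suppose also that within $[\sigma,t]$ the mass of $\mu$ precedes that of $\lambda$, and that $\lambda[\sigma',\sigma]=k$ and $\mu[\sigma',\sigma]=0$ for some $\sigma'<\sigma$. Then $f(t)\ge\max(y,b)-2\sqrt k$.*

*Proof.* Let $X$ and $Y$ count the other stories and own posts in $[\sigma,t]$. If an own post older than $\sigma$ is in the top $k$, then so are all $X$ stories. The number of own posts in the top $k$ is thus at most $\max(Y,k-X)$. Under the additional assumptions, it is at least $\min(Y,k)$ and at least $\min(Z,k-X)$, where $Z$ counts the own posts in $[\sigma',\sigma]$. Each of $X,Y,Z$ has mean absolute deviation at most $\sqrt k$. ∎

On four unit pieces, take $\lambda=(k,0,y,0)$, $\mu=(0,k-b,0,0)$ and $s=(0,0,0,1)$, with $b=\delta k$. Since $b=(1-\delta)\cdot0+\delta\cdot k$, every concave majorant of $\mathcal V$ is at least $(2-\delta)b-2\sqrt k$ at $y=b$. At that point $\mathcal V\le b+2\sqrt k$. Let $k\to\infty$ and then $\delta\to0$. ∎

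## D Proof of Theorem 7

**Rounds.** We describe the reductions by *round instances*. In each round $j$, four things happen in order:

1. Each follower receives a prescribed mass of other stories, her *early burst*.
2. The broadcaster posts a mass $y_j\ge0$ of her choice, subject to $\sum_jy_j\le C$.
3. Each follower receives a second prescribed mass, her *late burst*.
4. Each follower reads her feed, with a prescribed weight.

Unspecified bursts and weights are zero. In an ordinary instance, the broadcaster could also post after a late burst. The next lemma removes that advantage.

**Lemma 13.** *Consider a round instance of AVM, or of MVM with $p=1$, with optimum $\mathrm{OPT}^\circ$ and total weight $W$. For every $N$ there is an ordinary instance, of size polynomial in $N$ and the given size, whose optimum (divided by $N$ for AVM) lies in $[\mathrm{OPT}^\circ,\mathrm{OPT}^\circ+CW/N]$.*

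*Proof.* Give each round an early-burst piece, a posting piece, and then $N$ pairs, each consisting of a late-burst piece and a reading piece. Make $N$ copies of each follower, and let copy $l$ use the $l$-th pair of every round. Posting only in the posting pieces reproduces any strategy for the round instance, which gives the lower bound.

Now take any feasible intensity, and let $e_l$ be its mass in the $l$-th pairs, so that $\sum_le_l\le C$. Fix $l$ and delete this mass. By (L), the $l$-th copies lose at most $We_l$ in total. For every $j$, move the mass between the $l$-th pairs of rounds $j-1$ and $j$ (from time $0$ if $j=1$) to the posting piece of round $j$. If $t$ is a reading time of an $l$-th copy, and $\tau$ is $0$ or lies in one of her bursts, this does not decrease $\lambda[\tau,t]$. By (M), her visibility does not decrease.

The utility restricted to the $l$-th copies was therefore at most $\mathrm{OPT}^\circ+We_l$. For AVM, average over $l$. For MVM, choose $l$ with $e_l\le C/N$. ∎

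**Two kinds of followers.** Fix a non-Monge rule, and take $x_1,x_2,y_*,\varphi$ from (6). Constants below depend only on the rule. Put $g(y)=G(0,y)$. Since $r(0,0)>0=r(I,0)=r(0,I)$, formula (1) gives
$$\varphi'>0,\qquad g'(y)\ge r(0,0)e^{-y},\qquad g''(y)<0\ \text{ for }y>0 .$$
Let $z_j=y_1+\dots+y_j$. For $i<j$, formula (2) provides two kinds of followers.

- An early burst $B$ in round $i+1$ and a reading in round $j$ give the value $g(z_j-z_i)$. Older posts add an error of at most $I\,\mathbb P(P_B<I)$.
- An early burst $x_2-x_1$ in round $i+1$, with a late burst $x_1$ and a reading in round $j$, gives exactly $\varphi(z_j-z_i)+G(x_2,z_j)$.

**Part (a).** We reduce from unweighted Max-Cut [5]. Number the vertices and edges of the graph together as $w=1,\dots,n$, with $n$ large. Put
$$\eta=n^{-3},\qquad L=\lceil20\ln n\rceil,\qquad B=n,\qquad C=L+4y_* .$$
Define the *targets* $\xi_w=L+y_*+3w\eta$ for vertices and $\xi_w=L+2y_*+3w\eta$ for edges. The *anchors* are the points $\xi_w\pm\eta$ and $\xi_w\pm y_*$.

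Create one round for each target and anchor, in increasing order, followed by a final round. By (M), we may assume that the whole budget is spent. Write $z(\xi)$ for the cumulative mass through the round of $\xi$, and $z_w=z(\xi_w)$. The immediate neighbors of $\xi_w$ are $\xi_w\pm\eta$.

The objective has three groups of terms, built from the two kinds of followers. The followers of the second kind also contribute terms $G(x_2,z_j)$, which we treat at the end.

*Anchor terms.* For each anchor $\xi$, with $z=z(\xi)$, include
$$n^{20}\left(\frac{g(z)}{g'(\xi)}+\frac{g(C-z)}{g'(C-\xi)}\right).$$
This is concave in $z$ and maximal at $z=\xi$. Since $C-\xi\in[y_*/2,4y_*]$ and $g''<0$, it falls short of its maximum by at least $\kappa n^{20}\min\{1,(z-\xi)^2\}$, for a constant $\kappa>0$.

*Edge terms.* For each edge $e=uv$, oriented arbitrarily, include
$$\frac{g(z_e-z_u)}{|g''(\xi_e-\xi_u)|}+\frac{\varphi(z_e-z_v)}{\varphi''(\xi_e-\xi_v)} .$$
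The weights are positive and $O(1)$, because both differences of targets are $y_*+O(n^{-2})$. If $z_w=\xi_w+\eta\sigma_w$ with $\sigma\in[-1,1]^n$, Taylor's formula shows that the edge terms sum to
$$\text{const}+\eta\sum_w\ell_w\sigma_w+\frac{\eta^2}2\sum_{e=uv}\big[(\sigma_e-\sigma_v)^2-(\sigma_e-\sigma_u)^2\big]+O(n\eta^3),$$
with explicit coefficients $\ell_w=O(n)$.

*Balancing terms.* Put $\ell'_w=\ell_w/(2\varphi'(y_*))$. Choose $\omega=O(n)$ with $\omega\ge\max_w|\ell'_w|$ and $\omega\varphi''(y_*)\ge n$. For each $w$, include
$$(\omega-\ell'_w)\,\varphi\big(z_w-z(\xi_w-y_*)\big)+(\omega+\ell'_w)\,\varphi\big(z(\xi_w+y_*)-z_w\big).$$
If $z(\xi)=\xi$ at all anchors, this equals
$$\text{const}-\eta\ell_w\sigma_w+\omega\varphi''(y_*)\eta^2\sigma_w^2+O(n\eta^3).$$

The strategies with $z(\xi)=\xi$ at all anchors correspond exactly to the vectors $\sigma\in[-1,1]^n$. On them the linear terms cancel, and the three groups sum to $\text{const}+\eta^2Q(\sigma)+O(n^{-7})$, where
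$$Q(\sigma)=\sum_{e=uv}\sigma_e(\sigma_u-\sigma_v)+\sum_wd_w\sigma_w^2,\qquad d_w\ge n/2 .$$
Since $Q$ is convex in each coordinate, it is maximized at a corner of the cube. Its maximum is $\sum_wd_w+2\,\mathrm{MaxCut}$.

It remains to bound the errors. There are $O(n)$ followers, and all weights are polynomially bounded because $e^C=O(n^{20})$. The errors from the bursts $B=n$ are therefore exponentially small.

The edge and balancing followers have total weight $O(n^2)$, and each reading is worth at most $I$. Comparing an optimal strategy with the strategy $z(\xi)\equiv\xi$ thus shows that $|z(\xi)-\xi|=O(n^{-9})$ at every anchor. Set $z(\xi)=\xi$ at the anchors, and clip each $z_w$ to $[\xi_w-\eta,\xi_w+\eta]$. Since $z$ is monotone, each coordinate moves by $O(n^{-9})$. The anchor terms do not decrease, and the other terms change by $O(n^{-7})$.

For these strategies $z_j\ge L-1$ in every round, so
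$$0\le G(x_2,\infty)-G(x_2,z_j)\le\int_{L-1}^\infty\mathbb P(P_u<I)\,du=O(n^{-10}).$$
The terms $G(x_2,z_j)$ are hence constant up to $O(n^{-8})$ in total. Rounding the weights to multiples of $n^{-8}$ costs $O(n^{-7})$. We conclude that
$$\mathrm{OPT}^\circ=A+2n^{-6}\,\mathrm{MaxCut}+O(n^{-7}),$$
where $A$ is polynomially bounded and computable to accuracy $n^{-7}$ in polynomial time. Apply Lemma 13 with $N=\lceil CWn^7\rceil$. An inverse-polynomial relative approximation of AVM then determines the maximum cut.

**Part (b).** We use the following theorem of Feige [4, Section 2.1]. Consider 3CNF formulas with three distinct variables per clause, in which every variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

Choose rationals $0<\alpha<\beta$ with $\varphi''>0$ on $[\alpha,\beta]$. Since $G_{yy}(x_2,y)\to0$ as $y\to\infty$, there is a positive integer $L$ for which the increasing function $\psi(y)=\varphi(y)+G(x_2,L+y)$ is strictly convex on $[\alpha,\beta]$.

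Each literal $\ell$ gets two consecutive rounds, with masses $Z_\ell$ and $y_\ell$. Put
$$\Psi_\ell=\varphi(y_\ell)+G(x_2,Z_\ell+y_\ell).$$
A follower obtains $\Psi_\ell$ from a reading of the second kind in the second round, preceded by an early burst $B$ in the first. The error is at most $I\,\mathbb P(P_B<I)$, whatever happened earlier. One follower can therefore add up such readings for several literals.

For all literals $\ell$, variables $x$ and clauses $\ell_1\vee\ell_2\vee\ell_3$, create followers with visibilities
$$\frac{g(Z_\ell)}{g(L)},\qquad\frac{g(y_\ell)}{g(\alpha)},\qquad\frac{\Psi_x+\Psi_{\bar x}}{\psi(\alpha)+\psi(\beta)},\qquad\frac{\Psi_{\ell_1}+\Psi_{\ell_2}+\Psi_{\ell_3}}{2\psi(\alpha)+\psi(\beta)} .$$
With $n$ variables, the budget is $nc_0$, where $c_0=2L+\alpha+\beta$. It suffices to prove a constant gap for these expressions. A large constant $B$, sufficiently accurate rational weights and Lemma 13 then preserve half of that gap.

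If the formula is satisfiable, take every $Z_\ell=L$, with $y_\ell=\beta$ for true literals and $y_\ell=\alpha$ for false ones. All expressions are at least $1$.

For the converse, consider one variable, with its four masses and its five non-clause expressions. Call the sum of the four masses its *cost*. Suppose first that the five expressions are at least $1$ and the cost is at most $c_0$. Then $Z_\ell\ge L$ and $y_\ell\ge\alpha$ for both literals. The two numbers $\tilde y_\ell=y_\ell+Z_\ell-L$ lie in $[\alpha,\beta]$ and sum to at most $\alpha+\beta$. Since $\varphi$ is increasing and $\psi$ lies below its increasing chord,
$$\Psi_x+\Psi_{\bar x}\le\psi(\tilde y_x)+\psi(\tilde y_{\bar x})\le\psi(\alpha)+\psi(\beta).$$
Equality must hold throughout. By strict monotonicity and strict convexity, $Z_x=Z_{\bar x}=L$ and $\{y_x,y_{\bar x}\}=\{\alpha,\beta\}$. In particular, the cost is exactly $c_0$.

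Put $\Delta=\psi(\beta)-\psi(\alpha)$. Compactness now gives $\theta>0$, and then $\varepsilon\in(0,\theta]$, with the following properties.

1. If the five expressions are at least $1-\theta$ and the cost is at most $c_0+\theta$, then $\min(\Psi_x,\Psi_{\bar x})\le\psi(\alpha)+\Delta/6$.
2. If the five expressions are at least $1-\varepsilon$, then the cost is at least $c_0-\theta\delta/4$.

Suppose that every assignment violates at least a fraction $\delta$ of the $5n/3$ clauses, and that some strategy makes all expressions at least $1-\varepsilon$. By property 2 and the budget, at most $\delta n/4$ variables cost more than $c_0+\theta$. They occur in at most $5\delta n/4<5\delta n/3$ clauses.

For every variable, declare the literal with the smaller $\Psi$ false. Some violated clause avoids the expensive variables. By property 1, its numerator is at most
$$3\psi(\alpha)+\Delta/2=2\psi(\alpha)+\psi(\beta)-\Delta/2 .$$
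After decreasing $\varepsilon$ if necessary, this is a contradiction. ∎

## E Proof of Theorem 8

For every $D\ge4$, it is NP-hard to distinguish, given a $D$-uniform hypergraph and an integer $h\ge1$, whether some vertex cover has size at most $h$ or every vertex cover has size greater than $(D-2)h$. This follows from the gap form of the main theorem of [3], which gives every factor below $D-1$.

Let the hypergraph have $n$ vertices. Put
$$k=D^4,\qquad b=D^3=D\sqrt k,\qquad R=nD,\qquad C=R(D-2)bh .$$
Each vertex $i$ gets a block of consecutive rounds $(i,0),(i,1),\dots,(i,R)$. For each hyperedge $e$ and each $l\in\{1,\dots,R\}$, create a follower $(e,l)$. In every round $(i,l)$ with $i\in e$, she receives an early burst $k-b$ and reads with weight $1$.

Suppose there is a cover of size at most $h$. Put mass $k$ in every round $(i,0)$, which costs $nk=Rb\le Rbh$. Put mass $(D-3)b$ in every round $(i,l)$ with $l\ge1$ and $i$ in the cover. The budget is respected, and the lower bound of Lemma 12 applies to every reading. Each follower thus has visibility at least
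$$(D-3)b+(D-1)b-2D\sqrt k=(2D-6)b .$$

Suppose instead that every cover is larger than $(D-2)h$, and take any strategy. For some $l\ge1$, the rounds $(i,l)$ carry total mass at most $(D-2)bh$. At most $(D-2)h$ of them carry more than $b$, so some hyperedge $e$ avoids the corresponding vertices. By Lemma 12, follower $(e,l)$ has visibility at most $D(b+2\sqrt k)=(D+2)b$.

The ratio $(D+2)/(2D-6)$ tends to $1/2$, and Lemma 13 transfers the gap to ordinary instances. ∎

## F Proof of Proposition 9

Use the counting rule of depth $k$, five pieces, $C=k$ and a small rational $\delta>0$. Follower 1 receives mass $(1-\delta)k$ in piece 3 and has significance $1$ in piece 5. Follower 2 receives no other stories and has significance $\delta$ in piece 2. All other data vanish.

Consider $c=(k,0,0,0,0)$. The gradient of $\mathcal V_2$ there is $\delta\,a(0,k)\,(1,\tfrac12,0,0,0)$, and $a(0,k)=\mathbb P(P_k<k)\to1/2$. By (3), every partial derivative of $\mathcal V_1$ lies between $0$ and
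$$a((1-\delta)k,k)+1-a((1-\delta)k,0)=\mathbb P(P_{(2-\delta)k}<k)+\mathbb P(P_{(1-\delta)k}\ge k),$$
which tends to $0$. For large $k$, the first partial derivative of $U$ is positive and strictly exceeds the others. The vertex $c$ is thus a strict local maximum.

By Lemma 12 and the bound $\mathcal V_2\le\delta k$, its utility is at most $2\delta k+2\sqrt k$. Placing the budget in piece 4 yields at least $k-\sqrt k$. Take $\delta<\varepsilon/2$ and $k$ large. ∎

## G Proof of Theorem 10

Let $c^*$ be optimal. At every iterate $c$, summing (5) over $S$ gives
$$\mathrm{OPT}\le\sum_{v\in S}\mathcal V_v(c^*)\le2U(c)+\langle d,c^*-c\rangle .$$
Let $\eta=C/(\Gamma\sqrt N)$, and let $c^+$ be the next iterate. Projection does not increase distances, and $\|d\|\le\Gamma$. Hence
$$2\eta\langle d,c^*-c\rangle\le\|c-c^*\|^2-\|c^+-c^*\|^2+\eta^2\Gamma^2 .$$
The feasible set has diameter at most $\sqrt2\,C$. Summing over the iterations shows that some iterate has $\langle d,c^*-c\rangle\le2C\Gamma/\sqrt N$, which proves the stated bound.

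For Monge rules, take $d=\nabla\sum_{v\in S}\mathcal V_v(c)$. By (L), we still have $\|d\|\le\Gamma$. Concavity gives $\mathrm{OPT}\le U(c)+\langle d,c^*-c\rangle$, so the best iterate is within $2C\Gamma/\sqrt N$ of OPT.

To obtain relative guarantees, consider the uniform intensity $\lambda=C/M$. If $t$ is in the second half of a piece on which $\mu_v=\mu$, then (2) gives
$$f(t)\ge r(0,0)\int_0^{1/2}\lambda e^{-(\lambda+\mu)u}\,du .$$
Thus OPT is at least inverse polynomial in the input size, and a polynomial number of iterations suffices.

All integrands have polynomial Lipschitz constants on each piece, so Riemann sums evaluate them to any inverse-polynomial accuracy. These errors, and rounding of the iterates, add only an arbitrarily small inverse-polynomial term to the inequalities above. ∎

## H Proof of Theorem 11

Fix an integer $b\ge8$. We find a strategy of utility at least $(1-8/b)\mathrm{OPT}$.

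**Discretization.** Put $R=bM$ and $\delta=C/R$. A *grid strategy* has $c_m=n_m\delta$, where the $n_m$ are positive integers with sum $R$. For an optimal $c^*$, the integers $\lfloor(1-1/b)c^*_m/\delta\rfloor+1$ sum to at most $R$. By (M) and (S), some grid strategy has utility at least $(1-1/b)\mathrm{OPT}$.

Give $w\in\{1,\dots,R\}$ the *label* $(m,i,n_m)$ if the $w$-th unit of mass is the $i$-th unit of piece $m$. Give $0$ the label $(0,1,1)$. The label determines the time $t_w=m-1+i/n_m$ at which the cumulative mass reaches $w\delta$. There are at most $MR^2+1$ possible labels.

A label sequence comes from a grid strategy exactly when it starts with $(0,1,1)$, ends with some $(M,n,n)$, and obeys a local rule. The label $(m,i,n)$ must be followed by $(m,i+1,n)$ if $i<n$, and by some $(m+1,1,n')$ if $i=n$.

**Dissection.** Choose $e\in\{0,\dots,b-1\}$. Let $\ell_h=b^{e+hb}$ for $h=0,\dots,H$, where $H$ is the first index with $\ell_H\ge bR$. Choose a shift $u\in\{0,\dots,\ell_H-1\}$.

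The nodes at level $h$ are the intervals into which the integers congruent to $u$ modulo $\ell_h$ cut $[0,R]$. With $[0,R]$ added as a root, they form a tree. Each node has at most $b^b$ children, and each leaf has length less than $b^b$. For fixed $b$, there are polynomially many such trees. The *span* of a node $[w,w']$ is the time interval $[t_w,t_{w'}]$.

**Dynamic program.** By (3), the AVM utility is a sum of integrals over time intervals $J=[\tau,t]$. Each integrand is a nonnegative nondecreasing function of the mass $\lambda(J)$, and depends on $\lambda$ in no other way.

Assign each $J$ of positive length to the deepest node whose span contains it. If that node is a leaf, use the exact mass of $J$. Otherwise, replace it by the total mass of the children whose spans lie inside $J$. The *score* of a node is the resulting contribution of the intervals assigned to it. The total score never exceeds the utility.

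The score of an internal node depends only on the labels at the endpoints of its children. The score of a leaf depends only on the labels inside it, and the local rule can be checked within leaves.

For every node and pair of endpoint labels, we can therefore compute the best total score of its subtree by enumerating at most $(MR^2+1)^{b^b+1}$ tuples of labels. As in Appendix G, scores can be evaluated accurately enough to lose at most $\mathrm{OPT}/b$ overall. We run this program on every tree and return the strategy with the highest score.

**Analysis.** Fix the best grid strategy $\lambda$, and choose $e$ and then $u$ uniformly at random. A time interval $J$ corresponds to a subinterval $J'\subseteq[0,R]$ of length $D=\lambda(J)/\delta$. Put $D'=\max(D,1)$, and let $h$ be the first level with $\ell_h\ge bD'$. Consider two bad events.

1. Some length $\ell_i$ lies in $(D'/b,bD')$. This range contains at most two powers of $b$, so the probability is at most $2/b$.
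2. A cut at level $h$ lies in the interior of $J'$. The interior contains at most $2D'$ integers, so, given $e$, the probability is at most $2D'/\ell_h\le2/b$.

If neither occurs, $J'$ lies in a node at level $h$. If $h=0$, its mass is used exactly. If $h>0$, the children of that node have length at most $\ell_{h-1}\le D'/b$. In that case $D=D'$, no child contains $J'$, and at most two children overlap it only partly. The mass used is then at least $(1-2/b)\lambda(J)$.

By monotonicity of the integrands and (S), the expected total score of $\lambda$ is at least
$$\Big(1-\frac4b\Big)\,U\Big(\Big(1-\frac2b\Big)\lambda\Big)\ge\Big(1-\frac4b\Big)\Big(1-\frac2b\Big)U(\lambda)\ge\Big(1-\frac7b\Big)\mathrm{OPT}.$$
Some tree attains this score. Allowing for the numerical error, the returned strategy has utility at least $(1-8/b)\mathrm{OPT}$. ∎
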